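# Higher convergence orders for smooth linear-quadratic bang–bang problems by discrete regularization and correction of the switching times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex linear-quadratic control problems with box constraints whose switching function has finitely many zeros, of order at most $k$. For such problems the Euler discretization is known to converge with order $1/k$ in the mesh size $h$, and a second-order scheme with order $2/k$. We supplement the regularized Euler discretization by a correction of the switching times that uses only the grid values of the coefficients. If the coefficients have $\nu$ bounded derivatives and the regularization parameter decays like a power of $h$, the corrected control, state and adjoint state converge with order $\max\{\nu/k,\nu-k+1\}$. If $\nu>k$, a correction based on Euler steps already gives order one, however large $k$ is. If $\nu\le k$ or $k$ is odd, no method based on the same grid values has a higher order than $\max\{\nu/k,\nu-k+1\}$.

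**Keywords** Linear-quadratic optimal control · Bang–bang control · Regularization · Discretization · Deflation

**Mathematics Subject Classification** 49J30 · 49M25 · 49N10 · 65L70

## 1 Introduction

This paper deals with the numerical solution of the problem

$$
\text{(OS)}\qquad \min f(x,u)\quad\text{s.t.}\quad \dot x=A(t)x+B(t)u,\quad x(0)=a,\quad u(t)\in U\quad\text{a.e. on }[0,T],
$$

with the cost functional

$$
f(x,u):=\tfrac12x(T)^\top Qx(T)+q^\top x(T)+\int_0^T\tfrac12x^\top Wx+x^\top Su+w^\top x+r^\top u\,dt .
$$

The state takes values in $\mathbb R^n$, and $U:=\{u\in\mathbb R^m\mid b_l\le u\le b_u\}$ with $b_l<b_u$. The time-dependent *coefficients* $A,B,W,S,w,r$ belong to $W^\nu_\infty$ for an integer $\nu\ge1$, i.e., their derivatives of order $\nu-1$ are Lipschitz continuous. We suppose that the problem is convex and that its switching function has finitely many zeros, of order at most $k$ (Assumptions (AC), (A1) and (A2)$^k$ below).

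For $k=1$, Euler's method was analyzed in [3], and its combination with an $L^2$-regularization in [5]. For general $k$ and $\nu=1$, Seydenschwanz [16, Theorem 5.1] proved the error bound $\mathcal O((h+\alpha)^{1/(k+1)})$, where $h$ is the mesh size and $\alpha$ the regularization parameter. The exponent $1/k$ was obtained for linear problems in [10, 16], and for Euler discretizations of linear-quadratic problems in [4, 14]. Building on [13], Scarinci and Veliov [15] constructed a scheme of order $2/k$ for $\nu=2$. To our knowledge this is the best order proved so far for general $k$. All these orders tend to zero as $k$ grows, regardless of the smoothness of the coefficients.

We show that this loss can be avoided by correcting the solution of the discrete problem from [16]. The correction uses a Taylor method of order $p\in\{1,\dots,\nu\}$ and does not require knowledge of $k$. Our main result, Theorem 5.3, bounds the error of control, state and adjoint state for small $h$ and $\alpha$ by $\mathcal O(h^\omega)$, independently of $\alpha$, where

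$$
\omega:=\begin{cases}p/k,&\nu\le k,\\ \min\{p,\ \nu-k+1\},&\nu>k.\end{cases}
$$

For $\nu>k$, Euler steps ($p=1$) thus give order one. The choice $p=\nu$ gives the order

$$
\omega^*:=\max\{\nu/k,\ \nu-k+1\}.
$$

This reproduces the known orders for $\nu=1,2$ and exceeds $2/k$ for all $\nu\ge3$ and all $k$. If $\nu\le k$ or $k$ is odd, $\omega^*$ is the best order obtainable from the grid values (Theorem 6.1). In particular, additional smoothness is necessary to go beyond $1/k$. So is a modification of the discrete solution (Example 3.2).

Refining a discrete solution by treating the switching times as unknowns is an established technique, see [1, 2, 12]. Gauss–Newton methods for overdetermined shooting equations were used in [6]. We also borrow the idea of *deflation*, by which a multiple zero becomes a regular solution of an enlarged system [11, 19]. The difficulty here is that the switching function depends on all switching times and need not be smooth at them. We therefore deflate one-sided continuations of it, and prove that convexity makes the resulting system regular, even if several components switch simultaneously.

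The rest of this section contains the assumptions and a growth lemma. Section 2 draws consequences from convexity, and Sect. 3 treats the uncorrected discrete problem. The deflated system is introduced in Sect. 4. Section 5 contains the correction and the main result, and Sect. 6 the lower bounds.

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and the maximum norm of a vector, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^1$ and $L^\infty$, $e_j$ for unit vectors and $\chi$ for indicator functions. The set of measurable controls with values in $U$ is $\mathcal U$. Constants $c,c_1,\dots$ are positive and may depend on the problem and on $\nu$, but not on the other parameters of the numerical method.

Convexity is understood as follows.

**(AC)** The matrices $Q$ and $W(t)$ are symmetric, and
$$z(T)^\top Qz(T)+\int_0^Tz^\top Wz+2z^\top Sv\,dt\ge0$$
whenever $v\in L^\infty$, $\dot z=Az+Bv$ and $z(0)=0$.

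By homogeneity this is equivalent to the condition in [16], where $v(t)\in U-U$.

For a control $u$ let $y[u]=(x,\lambda)$ consist of the state and the solution of the adjoint equation
$$-\dot\lambda=A^\top\lambda+Wx+Su+w,\qquad\lambda(T)=Qx(T)+q.$$
Then $y[u]$ solves

$$
\dot y=My+Eu+g,\qquad M:=\begin{pmatrix}A&0\\-W&-A^\top\end{pmatrix},\quad E:=\begin{pmatrix}B\\-S\end{pmatrix},\quad g:=\begin{pmatrix}0\\-w\end{pmatrix}.\tag{1}
$$

Gronwall's lemma gives

$$
\|y[u]-y[u']\|_\infty\le c\|u-u'\|_1.\tag{2}
$$

The *switching function* of $u$ is $\sigma[u]:=Cy[u]+r$ with $C:=(S^\top,B^\top)$. For a minimizer $(x^0,u^0)$ we write $(x^0,\lambda^0)=y[u^0]$ and $\sigma^0=\sigma[u^0]$. The minimum principle reads

$$
\sigma^0(t)^\top(v-u^0(t))\ge0\qquad\forall v\in U,\ \text{a.e. on }[0,T].\tag{3}
$$

Thus $u^0_j=b_{l,j}$ where $\sigma^0_j>0$, and $u^0_j=b_{u,j}$ where $\sigma_j^0<0$.

**(A1)** There is a minimizer $(x^0,u^0)$ for which the set $\Sigma$ of zeros of the components of $\sigma^0$ is finite.

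**(A2)$^k$** There are $\bar\sigma,\bar\tau>0$ such that $|\sigma^0_j(t)|\ge\bar\sigma|t-\theta|^k$ whenever $t,\theta\in[0,T]$, $\sigma_j^0(\theta)=0$ and $|t-\theta|\le\bar\tau$. Here $k$ is the least positive integer with this property.

Assumptions (AC), (A1) and (A2)$^k$ are in force throughout. Unlike [16], we allow zeros at $0$ and $T$. With the convention $\operatorname{dist}(t,\emptyset):=T$, continuity of $\sigma^0$ gives

$$
|\sigma^0_j(t)|\ge c\operatorname{dist}(t,\Sigma)^k\qquad\forall t\in[0,T],\ j=1,\dots,m.\tag{4}
$$

We need the following form of [16, Lemma 1.3], which goes back to [8].

**Lemma 1.1** *There is $\beta>0$ such that $\int_0^T(\sigma^0)^\top(u-u^0)\,dt\ge\beta\|u-u^0\|_1^{k+1}$ for all $u\in\mathcal U$.*

*Proof* Put $v:=u-u^0$ and $d:=\sum_j\|v_j\|_1\ge\|v\|_1$. By (3) we have $\sigma^0_jv_j=|\sigma^0_j||v_j|$. By (4) the set $\{|\sigma^0_j|\le\varepsilon\}$ has measure at most $c\varepsilon^{1/k}$. Since $U$ is bounded, the integral is at least $\varepsilon(d-c_1\varepsilon^{1/k})$ for every $\varepsilon\ge0$. Choose $\varepsilon=(d/(2c_1))^k$. □

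## 2 Convexity and stability

Let $\Phi$ and $\Psi$ be the fundamental matrices of $A$ and $M$ with $\Phi(T)=I$ and $\Psi(T)=I$. The functions

$$
\Gamma:=C\Psi,\qquad F:=\Psi^{-1}E,\qquad P:=\begin{pmatrix}I\\Q\end{pmatrix}\Phi^{-1}B
$$

belong to $W^\nu_\infty$. Let $y,y'$ be arbitrary solutions of (1) for controls $u,u'$, and put $v:=u-u'$. Variation of constants yields

$$
C(t)(y-y')(t)=\Gamma(t)\Big[(y-y')(T)-\int_t^TFv\,d\theta\Big],\qquad (y[u]-y[u'])(T)=\int_0^TPv\,d\theta.\tag{5}
$$

Consequently

$$
\sigma[u](t)-\sigma[u'](t)=\int_0^TK(t,\theta)v(\theta)\,d\theta,\qquad K(t,\theta):=\Gamma(t)\big(P(\theta)-\chi_{\{\theta>t\}}F(\theta)\big).\tag{6}
$$

Let $\mathcal M$ be the space of $\mathbb R^m$-valued measures on $[0,T]$ that consist of a bounded density and finitely many atoms. For $\zeta,\zeta'\in\mathcal M$ we define

$$
(K\zeta)(t):=\int K(t,\theta)\,d\zeta(\theta),\qquad\Omega(\zeta,\zeta'):=\int(K\zeta)^\top d\zeta'.
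$$

**Lemma 2.1** *The form $\Omega$ is symmetric and positive semidefinite on $\mathcal M$, and*
$$\max_{t\in[0,T]}|(K\zeta)(t)|^2\le c\,\Omega(\zeta,\zeta)\qquad\forall\zeta\in\mathcal M.$$

*Proof* Let $v,v'$ be bounded densities, with $z,z'$ as in (AC). Integration by parts in the adjoint equation gives

$$
\Omega(v,v')=z(T)^\top Qz'(T)+\int_0^Tz^\top Wz'+z^\top Sv'+z'^\top Sv\,dt.
$$

By (AC), $\Omega$ is symmetric and positive semidefinite on densities.

The jump of $K$ across the diagonal is the skew-symmetric matrix $Z:=\Gamma F=S^\top B-B^\top S$. We show that $Z=0$, which is Goh's condition [9]. Fix $t\in(0,T)$ and $v_1,v_2\in\mathbb R^m$. Let $\varepsilon v_\varepsilon$ take the values $v_1,v_2,-v_1,-v_2$ on four consecutive intervals of length $\varepsilon$ starting at $t$, and vanish elsewhere. Since $v_\varepsilon$ has mean zero and bounded $L^1$-norm, the continuous kernel $\Gamma(t)P(\theta)$ contributes $o(1)$ to $\Omega(v_\varepsilon,v_\varepsilon)$. Summing the remaining contributions over the pairs of intervals, we find

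$$
0\le\lim_{\varepsilon\to0}\Omega(v_\varepsilon,v_\varepsilon)=-2v_1^\top Z(t)v_2 .
$$

As $v_1,v_2$ are arbitrary, $Z=0$, and $K$ is continuous on $[0,T]^2$.

Approximating atoms by narrow pulses now extends symmetry and semidefiniteness to $\mathcal M$. The Cauchy–Schwarz inequality for $\zeta$ and the Dirac measure $e_j\delta_t$ gives $(K\zeta)_j(t)^2\le K_{jj}(t,t)\,\Omega(\zeta,\zeta)$. □

**Theorem 2.2** *Let $u\in\mathcal U$ and $\tilde\sigma\in L^\infty$ satisfy*

$$
\tilde\sigma(t)^\top(v-u(t))\ge0\qquad\forall v\in U,\ \text{a.e. on }[0,T],\tag{7}
$$

*and put $\eta:=\|\tilde\sigma-\sigma[u]\|_\infty$. Then*
$$\|u-u^0\|_1\le c\,\eta^{1/k}\qquad\text{and}\qquad\|\sigma[u]-\sigma^0\|_\infty\le c\,\eta^{(k+1)/(2k)}.$$

*Proof* For $v:=u-u^0$, Lemma 1.1, (6) and (7) give

$$
\beta\|v\|_1^{k+1}+\Omega(v,v)\le\int_0^T\sigma[u]^\top v\,dt\le\int_0^T(\sigma[u]-\tilde\sigma)^\top v\,dt\le\eta\|v\|_1 .
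$$

Both terms on the left are nonnegative. Hence $\|v\|_1\le(\eta/\beta)^{1/k}$ and $\Omega(v,v)\le c\eta^{(k+1)/k}$. Lemma 2.1 completes the proof. □

*Remark 1* The first estimate is the Hölder stability known from [4, 14]. The second is an analogue of estimates for adjoint states in elliptic problems [18].

## 3 Hölder-type error estimates for the discrete regularization

Let $h:=T/N$, $t_i:=ih$ and $0\le\alpha\le1$. In this section a subscript $i$ on a coefficient means evaluation at $t_i$. The discrete problem of [16] is

$$
\begin{aligned}
\text{(OS)}^\alpha_N\quad\min\ &\tfrac12x_N^\top Qx_N+q^\top x_N+h\sum_{i=0}^{N-1}\Big(\tfrac\alpha2|u_i|^2+\tfrac12x_i^\top W_ix_i+x_i^\top S_iu_i+w_i^\top x_i+r_i^\top u_i\Big)\\
\text{s.t. }&x_{i+1}=x_i+h(A_ix_i+B_iu_i),\quad u_i\in U\quad(0\le i<N),\qquad x_0=a.
\end{aligned}
$$

It has a solution by compactness. For any solution define

$$
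\begin{aligned}
\lambda_i&=\lambda_{i+1}+h(A_i^\top\lambda_{i+1}+W_ix_i+S_iu_i+w_i),\qquad\lambda_N=Qx_N+q,\\
\sigma_i&=\alpha u_i+B_i^\top\lambda_{i+1}+S_i^\top x_i+r_i .
\end{aligned}
$$

Let $x_h^\alpha,\lambda_h^\alpha$ be the piecewise linear interpolants of $x_i,\lambda_i$, and let $u_h^\alpha,\sigma_h^\alpha$ take the values $u_i,\sigma_i$ on $[t_i,t_{i+1})$. The first-order optimality condition says that $u_h^\alpha$ and $\sigma_h^\alpha$ satisfy (7).

**Theorem 3.1** *Every solution of* (OS)$^\alpha_N$ *satisfies*

$$
\|u_h^\alpha-u^0\|_1+\|x_h^\alpha-x^0\|_\infty+\|\lambda_h^\alpha-\lambda^0\|_\infty\le c(h+\alpha)^{\frac1k},\qquad\|\sigma_h^\alpha-\sigma^0\|_\infty\le c(h+\alpha)^{\frac{k+1}{2k}}.
$$

*Moreover, $u_h^\alpha(t)=u^0(t)$ for a.e. $t$ with $\operatorname{dist}(t,\Sigma)>c(h+\alpha)^{(k+1)/(2k^2)}$.*

*Proof* The functions $y[u_h^\alpha]$ are uniformly bounded and uniformly Lipschitz continuous, and $u_h^\alpha$ is constant on each cell. Hence $y[u_h^\alpha]$ satisfies the recursions for $x_i$ and $\lambda_i$ with a defect $\mathcal O(h^2)$ per step. The discrete Gronwall lemma, applied first to the state and then to the adjoint state, gives

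$$
\|(x_h^\alpha,\lambda_h^\alpha)-y[u_h^\alpha]\|_\infty\le ch,\qquad\text{and so}\qquad\|\sigma_h^\alpha-\sigma[u_h^\alpha]\|_\infty\le c(h+\alpha).
$$

The two estimates follow from Theorem 2.2 and (2). By the second estimate and (4), the components of $\sigma_h^\alpha$ and $\sigma^0$ have the same nonzero signs at the stated distance from $\Sigma$. The controls therefore agree there. □

*Remark 2* We claim no novelty for the exponent $1/k$. For the last assertion, the stability result of [7], which covers a wider class of problems, has the exponent $1/k^2$.

No choice of $\alpha$ improves the order $1/k$, even for polynomial coefficients.

*Example 3.2* Consider the scalar problems

$$
\text{(B)}_{w,r}\qquad\min\int_0^1wx+ru\,dt\quad\text{s.t.}\quad\dot x=u,\quad x(0)=0,\quad|u|\le1.
$$

They satisfy (AC), and $\sigma^0(t)=r(t)+\int_t^1w\,d\theta$. Take $w=1$ and $r(t)=(t-\frac12)^k-(1-t)$. Then
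$$\sigma^0(t)=(t-\tfrac12)^k,\qquad\sigma_i=\alpha u_i+(t_i-\tfrac12)^k-h.$$
Suppose that $\Delta:=(h+\alpha/2)^{1/k}\le\frac12$. If $u_i<-\frac12$, then $\sigma_i\ge0$, and hence $|t_i-\frac12|\ge\Delta$. Since $h\le\Delta$, it follows that $u_h^\alpha\ge-\frac12$ on $(\frac12,\frac12+\Delta)$, where $u^0=-1$. Therefore

$$
\|u_h^\alpha-u^0\|_1\ge\tfrac12(h+\alpha/2)^{1/k}.
$$

## 4 A regular system for the switching times

A *switch* is a pair $(j,\theta)$ such that $u^0_j$ jumps at $\theta\in(0,T)$. We number the switches as $(j_i,s_i)$, $i=1,\dots,l$, and put
$$s:=(s_1,\dots,s_l),\qquad d_i:=u^0_{j_i}(s_i-)-u^0_{j_i}(s_i+).$$
The times $s_i$ need not be distinct. Fix $\bar\delta>0$ such that distinct points of $\{0,s_1,\dots,s_l,T\}$ are more than $4\bar\delta$ apart, and let $\mathcal N:=\{\tau\in\mathbb R^l\mid|\tau-s|_\infty\le\bar\delta\}$.

With $\mathcal I_i:=\{i'\mid s_{i'}>s_i\}$ we define for $\tau\in\mathcal N$

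$$
u^\tau:=u^0(T-)+\sum_{i'=1}^ld_{i'}e_{j_{i'}}\chi_{[0,\tau_{i'})},\qquad u^{\tau,i}:=u^0(T-)+\sum_{i'\in\mathcal I_i}d_{i'}e_{j_{i'}}\chi_{[0,\tau_{i'})}.
$$

The control $u^\tau$ arises from $u^0=u^s$ by moving the switching times to $\tau$. It takes values in the vertices of $U$, and

$$
c_1|\tau-s|\le\|u^\tau-u^0\|_1\le c_2|\tau-s|.\tag{8}
$$

The control $u^{\tau,i}$ keeps only the switches later than $s_i$. It is constant on $J_i:=[s_i-2\bar\delta,s_i+2\bar\delta]$.

Let $y^{\tau,i}$ solve (1) with the control $u^{\tau,i}$ and the terminal value $y[u^\tau](T)$. Then $\sigma^{\tau,i}:=e_{j_i}^\top(Cy^{\tau,i}+r)$ belongs to $W^\nu_\infty(J_i)$, and we can define

$$
G_{i,\mu}(\tau):=\frac{d^\mu\sigma^{\tau,i}}{dt^\mu}(\tau_i),\qquad 0\le\mu\le\nu-1.
$$

The function $\varphi_i:=\sigma^{s,i}$ coincides with $\sigma^0_{j_i}$ on $[s_i,T]$. By (5) we have $\sigma^{\tau,i}=\varphi_i+e_{j_i}^\top\Gamma\pi_i(\tau)$ on $J_i$, where

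$$
\pi_i(\tau):=\sum_{i'=1}^ld_{i'}\int_{s_{i'}}^{\tau_{i'}}\big(P(\theta)-\chi_{\{i'\in\mathcal I_i\}}F(\theta)\big)e_{j_{i'}}\,d\theta .
$$

Hence

$$
G_{i,\mu}(\tau)=\varphi_i^{(\mu)}(\tau_i)+e_{j_i}^\top\Gamma^{(\mu)}(\tau_i)\pi_i(\tau).\tag{9}
$$

The map $\pi_i$ vanishes at $s$ and has a Lipschitz continuous derivative. Thus every $G_{i,\mu}$ is Lipschitz continuous on $\mathcal N$, and for $\mu\le\nu-2$ so is its derivative.

Let $k_i$ be the least $\mu\in\{1,\dots,\nu-1\}$ with $\varphi_i^{(\mu)}(s_i)\ne0$, and put $k_i:=\nu$ if there is none. Let $k_*:=\max_ik_i$.

**Lemma 4.1** *If $l\geq1$, then $k_*\le k$.*

*Proof* Suppose that $k_i>k$. Then $\nu>k$, and $\varphi_i$ vanishes at $s_i$ together with its first $k$ derivatives. Taylor's formula gives $|\sigma^0_{j_i}(t)|\le c(t-s_i)^{k+1}$ on $[s_i,s_i+2\bar\delta]$. This contradicts (A2)$^k$. □

The usual switching conditions correspond to $\mu=0$. Their Jacobian can be singular, as in Example 3.2 with odd $k\ge3$. The next theorem shows that the higher derivatives remove this defect.

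**Theorem 4.2** *Let $l\ge1$ and $k_*<\nu$. Then the map*
$$G:=(G_{i,\mu})_{1\le i\le l,\ 0\le\mu<k_i}$$
*has a Lipschitz continuous derivative on $\mathcal N$. Moreover, $G(s)=0$, and $G'(s)$ is injective.*

*Proof* The first two claims follow from (9), since only orders $\mu\le\nu-2$ occur. Let $G'(s)\xi=0$, and put

$$
\zeta:=\sum_{i=1}^ld_i\xi_ie_{j_i}\delta_{s_i}\in\mathcal M,\qquad\psi:=K\zeta .
$$

For $t\in[s_i,s_i+2\bar\delta]$ we have $s_{i'}>t$ if and only if $i'\in\mathcal I_i$. By (6), therefore, $\psi(t)=\Gamma(t)\pi_i'(s)\xi$ on this interval. Differentiating (9) at $s$ and using $\pi_i(s)=0$, we obtain

$$
\varphi_i^{(\mu+1)}(s_i)\,\xi_i+\psi_{j_i}^{(\mu)}(s_i+)=0,\qquad 1\le i\le l,\quad0\le\mu<k_i.\tag{10}
$$

Multiply the equations with $\mu=0$ by $d_i\xi_i$ and add them. This gives

$$
\sum_{i=1}^ld_i\varphi_i'(s_i)\xi_i^2+\Omega(\zeta,\zeta)=0.
$$

By (3), $d_i\varphi_i$ is positive immediately to the right of its zero $s_i$, so that $d_i\varphi_i'(s_i)\ge0$. Lemma 2.1 now shows first that $\Omega(\zeta,\zeta)=0$, and then that $\psi$ vanishes on all of $[0,T]$. Hence its derivatives vanish too, and (10) with $\mu=k_i-1$ reduces to $\varphi_i^{(k_i)}(s_i)\xi_i=0$. We conclude that $\xi=0$. □

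## 5 Improved error estimates for the corrected solution

We first approximate the quantities of Sect. 4 from grid values. Let $N\ge\nu$ and $1\le p\le\nu$. On each cell we replace every coefficient by its interpolation polynomial at $\nu$ consecutive grid points, one of which is the left end of the cell.

Where the control has a constant value $v$, the derivatives of a solution $y$ of (1) and of $\sigma=Cy+r$ are determined by $y(t)$ through

$$
y^{(\mu+1)}=\sum_{\iota=0}^\mu\binom\mu\iota M^{(\iota)}y^{(\mu-\iota)}+E^{(\mu)}v+g^{(\mu)},\qquad\sigma^{(\mu)}=\sum_{\iota=0}^\mu\binom\mu\iota C^{(\iota)}y^{(\mu-\iota)}+r^{(\mu)}.\tag{11}
$$

A Taylor step from $t$ to $t'$ returns $\sum_{\mu=0}^py^{(\mu)}(t)(t'-t)^\mu/\mu!$, computed from (11) with the interpolated coefficients. For $p=1$ this is an Euler step.

Given $\tau$, we insert the points $\tau_i$ into the grid and integrate the state equation forward with the control $u^\tau$. The final state $x_T$ gives the terminal value $(x_T,Qx_T+q)$, from which we integrate (1) backward in two ways.

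- With the control $u^\tau$, the Taylor polynomials form a function $y_h^\tau$, and (11) with $\mu=0$ gives a function $\sigma_h^\tau$.
- With the control $u^{\tau,i}$ we stop at $\tau_i$, where (11) gives approximations $G^h_{i,\mu}(\tau)$ of $G_{i,\mu}(\tau)$.

One such evaluation takes $\mathcal O(N)$ arithmetic operations.

**Lemma 5.1** *Uniformly for $\tau\in\mathcal N$ and $0\le\mu\le\nu-1$,*

$$
\|y_h^\tau-y[u^\tau]\|_\infty+\|\sigma_h^\tau-\sigma[u^\tau]\|_\infty\le ch^p,\qquad|G^h_{i,\mu}(\tau)-G_{i,\mu}(\tau)|\le c(h^p+h^{\nu-\mu}).
$$

*Proof* On each cell, the $\mu$-th derivative of an interpolant differs from that of the coefficient by $\mathcal O(h^{\nu-\mu})$. In particular, all derivatives of the interpolants are bounded independently of $h$. By Gronwall's lemma, the interpolation changes $y[u^\tau]$ and $y^{\tau,i}$ by $\mathcal O(h^\nu)$.

Within a step of length $h'\le h$ the interpolated coefficients are polynomials and the control is constant. The local error is therefore $\mathcal O((h')^{p+1})$, and the step is an affine map with linear part $I+\mathcal O(h')$. The discrete Gronwall lemma gives the global error $\mathcal O(h^p)$, first forward and then backward.

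Finally, (11) expresses $\sigma^{(\mu)}(t)$ as a polynomial in $y(t)$, $v$ and the derivatives of the coefficients up to order $\mu$. This yields the remaining estimates. □

The violation of the minimum principle is measured by

$$
R_h(\tau):=\operatorname*{ess\,sup}_{t\in[0,T]}\ \max_{v\in U}\ \sigma_h^\tau(t)^\top(u^\tau(t)-v).
$$

The functions $G^h_{i,\mu}$ and $R_h$ depend on $u^0$ only through the discrete data $u^0(T-)$, $j_i$, $d_i$ and $\mathcal I_i$. The following algorithm reads these data off the solution of (OS)$_N^\alpha$.

**Algorithm 5.2** Let a discrete optimal control $u_h^\alpha$ and a block length $\rho$ with $T/\rho\in\mathbb N$ be given.

1. Divide $[0,T]$ into blocks of length $\rho$. On each block, replace each component of $u_h^\alpha$ by the bound nearest to its mean value. Take the switches $(j_i,\tilde\tau_i)$, the jumps $d_i$ and the final value from this control, and use $\{i'\mid\tilde\tau_{i'}>\tilde\tau_i+2\rho\}$ for $\mathcal I_i$. If there is no switch, go to Step 5 with the empty vector $\hat\tau$.
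2. Use for $k_i$ the least $\mu\in\{1,\dots,\nu-1\}$ with $|G^h_{i,\mu}(\tilde\tau)|>\sqrt\rho$, or $\nu$ if there is none.
3. If all $k_i<\nu$, let $G^h:=(G^h_{i,\mu})_{1\le i\le l,\,0\le\mu<k_i}$, and let $D$ be the matrix with the columns $h^{-1/2}\big(G^h(\tilde\tau+\sqrt h\,e_i)-G^h(\tilde\tau)\big)$. Starting from $\tilde\tau$, compute $\hat\tau$ by $\lceil p\log_2N\rceil$ iterations of
$$\tau\mapsto\tau^+:=\tau-D^\dagger G^h(\tau),\qquad D^\dagger:=(D^\top D)^{-1}D^\top.$$
4. If some $k_i=\nu$, choose $\hat\tau$ in the cube $|\tau-\tilde\tau|_\infty\le\rho$ such that $R_h(\hat\tau)$ exceeds the infimum of $R_h$ on this cube by at most $h^p$.
5. Return $\hat u:=u^{\hat\tau}$ and $(\hat x,\hat\lambda):=y_h^{\hat\tau}$.

We can now state the main result.

**Theorem 5.3** *Let the coefficients belong to $W^\nu_\infty$, let* (AC), (A1) *and* (A2)$^k$ *hold, and let $1\le p\le\nu$. Put $\omega:=p/k$ if $\nu\le k$, and $\omega:=\min\{p,\nu-k+1\}$ if $\nu>k$. There are $\rho_0,\kappa_0,c>0$ with the following property. If*
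$$\rho\le\rho_0\qquad\text{and}\qquad h+\alpha\le\kappa_0\rho^k,$$
*then Algorithm 5.2 is well defined for every solution of* (OS)$_N^\alpha$*. Each component of $\hat u$ has the same sequence of bang arcs as that of $u^0$, and*

$$
|\hat\tau-s|+\|\hat u-u^0\|_1+\|\hat x-x^0\|_\infty+\|\hat\lambda-\lambda^0\|_\infty\le c\,h^\omega.\tag{12}
$$

*The constants are independent of $h$, $\alpha$, $\rho$ and the discrete solution. If $\nu>k$, the algorithm takes $\mathcal O(N\log N)$ arithmetic operations.*

*Proof* Let $\kappa_0\le1$ and $\rho_0\le\min\{1,\bar\delta/2,T/\nu\}$. Then $h\le\rho$, $\alpha\le1$ and $N\ge\nu$. We shall decrease $\kappa_0$ and $\rho_0$ finitely many times.

*Step 1 finds the switching structure.* For small $\kappa_0$, Theorem 3.1 gives

$$
\|u_h^\alpha-u^0\|_1\le c\kappa_0^{1/k}\rho<\frac\rho2\min_j(b_{u,j}-b_{l,j}).
$$

On a block where $u_j^0$ is constant, the rounding therefore returns this constant. If $u^0_j$ jumps inside a block, then it is constant on the two adjacent blocks, with different values. Whichever value the middle block receives, the rounded component jumps at exactly one of its end points, and in the right direction.

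Thus the switches, the jumps and the final value are found correctly, and after renumbering $|\tilde\tau-s|_\infty\le\rho$. Distinct switching times are more than $4\rho$ apart. Hence $\tilde\tau_{i'}>\tilde\tau_i+2\rho$ holds exactly if $s_{i'}>s_i$, and the sets $\mathcal I_i$ are correct as well. If $l=0$, then $\hat u=u^0$ and (12) follows from Lemma 5.1. From now on let $l\ge1$.

*Step 2 finds the orders.* Lemma 5.1 and the Lipschitz continuity of $G_{i,\mu}$ give

$$
|G^h_{i,\mu}(\tilde\tau)-\varphi_i^{(\mu)}(s_i)|\le c(h+\rho)\le2c\rho,\qquad\mu\le\nu-1.
$$

For small $\rho_0$, the inequality $|G^h_{i,\mu}(\tilde\tau)|>\sqrt\rho$ is thus equivalent to $\varphi_i^{(\mu)}(s_i)\ne0$. So the numbers $k_i$ are correct.

*The case $k_*<\nu$.* Step 3 is executed. Put $\eta:=h^p+h^{\nu-k_*+1}\le2h$. By Lemma 5.1 we have $|G^h-G|\le c\eta$ on $\mathcal N$. For small $\rho_0$ the points $\tilde\tau+\sqrt h\,e_i$ lie in $\mathcal N$. Since $G'$ is Lipschitz continuous,

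$$
\|D-G'(s)\|\le c\big(\rho+\sqrt h+\eta/\sqrt h\big)\le c\sqrt\rho .
$$

By Theorem 4.2, for small $\rho_0$ the matrix $D$ is injective and $D^\dagger$ is uniformly bounded. From $D^\dagger D=I$ we get for $\tau\in\mathcal N$

$$
\tau^+-s=D^\dagger\big[D(\tau-s)-G(\tau)\big]+D^\dagger\big[G(\tau)-G^h(\tau)\big].
$$

Since $G(s)=0$, it follows that

$$
|\tau^+-s|\le c_3\big(\sqrt\rho+|\tau-s|\big)|\tau-s|+c_3\eta .
$$

Fix $\delta_1\in(0,\bar\delta]$ with $c_3\delta_1\le\frac14$. Decrease $\rho_0$ so that $c_3\sqrt\rho\le\frac14$, $c_3\eta\le\delta_1/2$ and $|\tilde\tau-s|\le\delta_1$. By induction, all iterates satisfy $|\tau-s|\le\delta_1$ and $|\tau^+-s|\le\frac12|\tau-s|+c_3\eta$. Therefore

$$
|\hat\tau-s|\le N^{-p}\delta_1+2c_3\eta\le c\,h^{\min\{p,\,\nu-k_*+1\}}.\tag{13}
$$

If $\nu>k$, this exponent is at least $\omega$ by Lemma 4.1. If $\nu\le k$, it is at least $1\ge p/k=\omega$.

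*The case $k_*=\nu$.* Step 4 is executed. By Lemma 4.1 we have $\nu\le k$, so $\omega=p/k$. The cube in Step 4 contains $s$ and lies in $\mathcal N$. From (3) and Lemma 5.1 we obtain $R_h(s)\le ch^p$, and hence $R_h(\hat\tau)\le ch^p$.

Call a component $\sigma^{\hat\tau}_{h,j}(t)$ *wrong* if it is positive while $\hat u_j(t)=b_{u,j}$, or negative while $\hat u_j(t)=b_{l,j}$. The maximum in the definition of $R_h(\hat\tau)$ equals the sum of $(b_{u,j}-b_{l,j})|\sigma^{\hat\tau}_{h,j}(t)|$ over the wrong components. Replace these components by zero and call the result $\tilde\sigma$. Then $\hat u$ and $\tilde\sigma$ satisfy (7), and Lemma 5.1 gives

$$
\|\tilde\sigma-\sigma[\hat u]\|_\infty\le cR_h(\hat\tau)+ch^p\le ch^p.
$$

Theorem 2.2 and (8) yield $|\hat\tau-s|\le ch^{p/k}$.

In both cases $|\hat\tau-s|\le ch^\omega$. Since $\omega\le p$, the other bounds in (12) follow from (8), (2) and Lemma 5.1. If $\nu>k$, Step 4 does not occur, and the work consists of the rounding and $\mathcal O(\log N)$ evaluations, each of cost $\mathcal O(N)$. □

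The parameters can be chosen without reference to $k$.

**Corollary 5.4** *Under the assumptions of Theorem 5.3 on the problem, let $\rho:=T/\lceil\log N\rceil$ and $0\le\alpha\le c_\alpha h^\gamma$ with fixed $c_\alpha,\gamma>0$. For sufficiently large $N$, the left-hand side of (12) is at most*

1. *$ch$, if $p=1$ and $\nu\ge k+1$;*
2. *$ch^{\omega^*}$ with $\omega^*=\max\{\nu/k,\nu-k+1\}$, if $p=\nu$.*

*Proof* We have $\rho\to0$ and $(h+\alpha)\rho^{-k}\to0$, so Theorem 5.3 applies. The identity $\nu/k-(\nu-k+1)=(k-1)(k-\nu)/k$ shows that $\omega=\omega^*$ for $p=\nu$. □

*Remark 3* If $k_*<\nu$, then by (13) only the right-sided orders at the actual switches enter the exponent. Zeros of $\sigma^0$ without a change of sign cause no loss of order.

*Remark 4* The estimates are asymptotic statements about a fixed problem. We do not claim that the constants are uniform under perturbations that split a multiple zero. Step 4, which can occur only for $\nu\le k$, is an approximate global minimization in $l$ variables, and we give no bound for its cost.

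## 6 Lower bounds

The next result rests on perturbations that vanish on the grid, a standard device of information-based complexity [17]. They have to be constructed so that (A2)$^k$ is preserved.

**Theorem 6.1** *Let $\nu\le k$, or let $k$ be odd. For each $N$ let $\mathcal A_N$ be any map that assigns an element of $L^1(0,1)$ to the values of $w$ and $r$ at $t_0,\dots,t_N$. Let $\varepsilon_N\to0$ be a positive sequence. Then there are $w,r\in W^\nu_\infty$ such that* (B)$_{w,r}$ *satisfies* (AC), (A1) *and* (A2)$^k$*, and*

$$
\|\mathcal A_N(w,r)-u^0\|_1\ge\varepsilon_Nh^{\omega^*}\qquad\text{for infinitely many }N.
$$

*Proof* In each of two cases we define a nonempty class of *elementary* pairs $(w,r)$. Their optimal control is $\operatorname{sign}(s-t)$ for some $s\in(0,1)$, and the class has the following property.

**(P)** Let an elementary pair with switching time $s$ and a number $\gamma\in(0,1]$ be given. Let $N$ be a sufficiently large power of $3$, and let $\xi$ be the number of the form $2\cdot3^{-j}$ in $(\gamma h^{\omega^*}/3,\gamma h^{\omega^*}]$. Then there is an elementary pair with the same grid values and with switching time $s+\xi$. The two pairs differ by at most $c\gamma$ in $W^\nu_\infty$, where $c$ depends only on $\nu$ and $k$.

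*The case $\nu\le k$.* Here $\omega^*=\nu/k$. Let $\mathcal C\subset[0,1]$ be the middle-third Cantor set. Put $\varrho:=0$ on $\mathcal C$, and
$$\varrho(t):=\Big(\frac{(t-\theta)(\theta'-t)}{\theta'-\theta}\Big)^{k-1}$$
on each gap $(\theta,\theta')$ of $\mathcal C$. Extended by zero, these bumps are uniformly bounded in $W^{k-1}_\infty$ and have disjoint supports. Hence $\varrho\in W^{k-1}_\infty$, and $r(t):=\int_{2/9}^t\varrho\,d\theta$ belongs to $W^k_\infty\subset W^\nu_\infty$.

Off $\mathcal C$, the function $\varrho$ lies between $2^{1-k}\operatorname{dist}(\cdot,\mathcal C)^{k-1}$ and $\operatorname{dist}(\cdot,\mathcal C)^{k-1}$. Every subinterval of $[0,1]$ of length $L$ contains a triadic interval of length at least $L/6$, whose open middle third misses $\mathcal C$. It follows that

$$
c_1|t-s|^k\le|r(t)-r(s)|\le c_2|t-s|^k\qquad\forall s\in\mathcal C,\ t\in[0,1].\tag{14}
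$$

Suppose that $w\in W^\nu_\infty$ and $s\in\mathcal C\cap[\frac29,\frac13]$ satisfy

$$
w\le0,\qquad w=0\text{ on }[0,\tfrac23],\qquad\int_0^1w\,dt=-r(s).\tag{15}
$$

Then $\sigma^0=r-r(s)$ on $[0,\frac23]$ and $\sigma^0\ge r-r(s)>0$ on $[\frac23,1]$. By (14), Assumptions (A1) and (A2)$^k$ hold, and $u^0=\operatorname{sign}(s-t)$. We call the pair elementary if, in addition, $s$ has a finite ternary expansion with digits $0$ and $2$. An example is $w=0$, $s=\frac29$.

For large $N$ the point $s+\xi$ is of the same kind. The function $\phi_N(t):=\sin^{2\nu}(\pi Nt)\chi_{[2/3,1]}(t)$ vanishes on the grid, has $W^\nu_\infty$-norm $\mathcal O(h^{-\nu})$, and has a positive integral $c_0$ independent of $N$. Replace $w$ by
$$w-c_0^{-1}\big(r(s+\xi)-r(s)\big)\phi_N.$$
By (14) the change has norm at most $c\xi^kh^{-\nu}\le c\gamma$. This proves (P).

*The case $\nu>k$ with $k$ odd.* Here $\omega^*=\nu-k+1\ge2$. We call a pair elementary if $w=0$ and $r=\vartheta^k$, where $\vartheta\in C^\infty[0,1]$, $|\dot\vartheta-1|<\frac12$, and $\vartheta(t)=t-s$ near a point $s\in(0,1)$ for which $s-\frac12$ is a triadic rational. An example is $\vartheta(t)=t-\frac12$.

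For large $N$ the point $s$ is the midpoint of a cell on which $\vartheta(t)=t-s$. Fix a smooth function $\phi$ with support in $(-\frac12,\frac12)$ and $\phi=1$ on $[-\frac14,\frac14]$. With $z:=(t-s)/h$, replace $\vartheta(t)$ by $\vartheta(t)-\xi\phi(z)$. This preserves the grid values and changes $\vartheta$ by at most $c\xi/h\le c\gamma h$ in $C^1$. For large $N$ we have $\xi<h/4$, and the new pair is elementary with switching time $s+\xi$. The function $r$ changes by

$$
h^k\Big[\big(z-\tfrac\xi h\phi(z)\big)^k-z^k\Big],
$$

whose $W^\nu_\infty$-norm is at most $c\,\xi h^{k-1-\nu}\le c\gamma$. This proves (P).

*Construction of the problem.* Start from the example given in the respective case, and put $\xi_0:=1$. At stage $\iota=1,2,\dots$ apply (P) to the current pair with $\gamma_\iota:=2^{-\iota}$. Choose $N_\iota$ larger than its predecessor and so large that
$$\varepsilon_{N_\iota}\le\gamma_\iota/6\qquad\text{and}\qquad\xi_\iota\le\xi_{\iota-1}/5.$$
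The map $\mathcal A_{N_\iota}$ returns the same function for the old and the new pair, while their optimal controls have $L^1$-distance $2\xi_\iota$. Keep a pair for which the error is at least $\xi_\iota$.

Since $\sum\gamma_\iota<\infty$, the pairs converge in $W^\nu_\infty$ to some $(w,r)$, and the switching times converge to some $s\in(0,1)$. In the first case, $s\in\mathcal C\cap[\frac29,\frac13]$ and (15) persists. In the second case, $r=\vartheta^k$ with $\vartheta\in C^1$, $|\dot\vartheta-1|\le\frac12$ and $\vartheta(s)=0$. In both cases the limit problem satisfies (A1) and (A2)$^k$, with $u^0=\operatorname{sign}(s-t)$.

The grids are nested, so the stages after $\iota$ do not change the values on grid $N_\iota$. They move the switching time by at most $\xi_\iota/4$ in total. Hence

$$
\|\mathcal A_{N_\iota}(w,r)-u^0\|_1\ge\xi_\iota-\frac{\xi_\iota}2\ge\frac{\gamma_\iota}6N_\iota^{-\omega^*}\ge\varepsilon_{N_\iota}N_\iota^{-\omega^*}
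$$

for every $\iota$. □

## 7 Conclusions

Under (AC), (A1) and (A2)$^k$, the discrete regularization converges with order $1/k$ and in general not faster. For coefficients in $W^\nu_\infty$, a correction of the switching times raises the order to $\max\{\nu/k,\nu-k+1\}$. For $\nu>k$ it yields order one with Euler steps. The order $\max\{\nu/k,\nu-k+1\}$ is optimal among methods based on the grid values if $\nu\le k$ or $k$ is odd. Its optimality for even $k<\nu$ is left open.
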